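# The Price of Fluctuating Variance in Gaussian Entropic Risk Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian entropic risk bandit, the optimal arm and the gaps are determined by the arms' entropic risks alone. We ask which guarantees survive when these risks stay fixed and every reward stays Gaussian, but the variance may change from round to round. We find in closed form the best logarithmic regret that a policy consistent in this model can achieve on an ordinary i.i.d. Gaussian instance. With risk parameter $\gamma$, an arm of variance $\sigma^2$ needs no extra exploration exactly when its gap is at least $\gamma\sigma^2$. For a fixed gap, the exploration it needs grows like $e^{\gamma^2\sigma^2/8}$, up to polynomial factors. We also determine the minimax regret up to universal constants. It contains the factor $e^{\gamma^2\sigma_{\max}^2/16}$, which is absent for constant variances and persists, at long horizons, under arbitrarily small fluctuations.

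## 1 Introduction

A multi-armed bandit (MAB) asks a player to choose among $K$ sources of random reward for $n$ rounds, seeing only the rewards she chooses. A player with exponential utility ranks these sources by their entropic risk. For the law $\mathcal N(\mu,\sigma^2)$, this risk is $-\mu+\gamma\sigma^2/2$. Ang, Lim and Chang (2021) build their Thompson sampling algorithm ERTS on this formula, and they propose extending the analysis to wider classes of rewards.

The formula makes learning cheap. Entropic risk is driven by rewards about $\gamma\sigma$ standard deviations below the mean, which are rarely observed when $\gamma\sigma$ is large. In the i.i.d. Gaussian model, two sample moments make it unnecessary to observe them.

This paper shows how little the model can be relaxed before that saving disappears. We keep the Gaussian rewards, the variance bound, the risk of each arm and the definition of regret. We only let the variance move, with the mean compensating for it. This is the variance-in-mean form familiar from finance (Engle et al., 1987), with the premium set by the player's own risk aversion. Logarithmic regret remains possible, but its constant becomes exponentially large, even on instances whose variances never move.

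### 1.1 Related Work

Sani et al. (2012) and Zhu and Tan (2020) studied mean-variance bandits, and Maillard (2013) studied bandits under entropic risk. Fei et al. (2020) proved exponential lower bounds for entropic risk in Markov decision processes with bounded rewards. Chang and Tan (2022) and Chang (2026) analysed Thompson sampling for continuous risk functionals, the latter for sub-Gaussian arms. Ramdas (2026) characterised, through e-processes, the i.i.d. models in which the lower bound of Burnetas and Katehakis (1996) is attainable.

The works closest to ours are Ang et al. (2021), whose model we enlarge, and Chang (2026) and Ramdas (2026). These two general results express the optimal constant as an infimum of KL divergences. We solve that infinite-dimensional problem for our model, and our upper bounds allow dependent rewards. To our knowledge, the formula, its threshold and the minimax rate are new.

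We borrow several ideas. Our hard instances are normal variance-mean mixtures (Barndorff-Nielsen et al., 1982), whose tilted symmetry Belomestny and Panov (2017) used for estimation. In physics this symmetry is the relation of Crooks (1999). Our logistic and Metropolis-type statistics adapt the acceptance ratio method (Bennett, 1976; Shirts et al., 2003), where the exponent $\gamma^2\sigma^2/8$ describes the overlap of two Gaussians; see also Kim et al. (2012). Our contribution on this point is that Gaussian mixtures with bounded variance already force this cost on every method.

The duality between KL projections and tests is that of Grünwald, de Heide and Koolen (2024). Our large-gap regime is an example of the "simple case" of Grünwald, Lardy et al. (2024). Projecting a score onto a statistic sufficient for the nuisance is standard for semiparametric mixtures (van der Vaart, 1996; Korsholm, 2000). Algorithm 1 follows the usual conversion of mixture supermartingales into policies (Agrawal et al., 2021; Ramdas, 2026). The fixed threshold in Algorithm 2 is analogous to the bonus of Simchi-Levi et al. (2022).

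### 1.2 Contributions

- **An exact lower bound:** We construct, from a Brownian exit time, the fluctuating arm that best imitates a given Gaussian arm. This gives a closed-form lower bound at every Gaussian instance, and one policy attains it at all of them.
- **The minimax regret:** We prove upper and lower bounds that match up to universal constants in $K$, $n$, $\gamma$ and $\sigma_{\max}$. At long horizons, the lower bound holds for variances in any band of positive width below $\sigma_{\max}^2$.
- **Failure of Gaussian policies:** ERTS has linear regret in the enlarged model. Every policy that attains the classical Gaussian constant has polynomial regret there.

Section 2 sets up the problem and Section 3 gives two algorithms. Section 4 states the bounds, Section 5 outlines their proofs, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Problem formulation

Fix $K\ge2$, $\gamma>0$ and $\sigma_{\max}\ge1$, all known to the player. Write $b=\gamma/2$ and $M=\sigma_{\max}^2$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$, let $\varphi=\varphi_1$, and let $\bar\Phi$ be the standard normal tail function.

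The entropic risk of $X$ is $\mathrm{ER}_\gamma(X)=\gamma^{-1}\log\mathbb E e^{-\gamma X}$. The Gaussian laws with risk $-c$ are exactly the laws $\mathcal N(c+bv,v)$.

**Definition.** An *environment* consists of values $c_1,\dots,c_K\in\mathbb R$ and a rule for choosing variances. When the player pulls arm $A_t$, the rule picks $V_t\in(0,M]$, possibly at random and depending on $A_t$ and the past. The player sees only
$$X_t=c_{A_t}+bV_t+\sqrt{V_t}\,Z_t,$$
where $Z_t$ is standard normal and independent of $A_t$, $V_t$ and the past.

Each pull of arm $i$ has conditional entropic risk $-c_i$, whether or not we condition on $V_t$. We distinguish three classes $\mathcal E_{\mathcal N}\subset\mathcal E_{\rm iid}\subset\mathcal E$:

- In $\mathcal E_{\mathcal N}$, arm $i$ has a constant variance $\sigma_i^2$. This is the class of Ang et al. (2021).
- In $\mathcal E_{\rm iid}$, variances are drawn independently from a law depending only on the arm. The arms are then i.i.d. and sub-Gaussian.
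- The class $\mathcal E$ contains all environments.

Let $*$ denote an arm with the largest value. Put $\Delta_i=c_*-c_i$, let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds, and let $X_{i,r}$ be its $r$th reward. As in Ang et al. (2021), the regret is
$$\mathcal R_n=\sum_i\Delta_i\,\mathbb E[T_{i,n}].$$
A policy is *consistent* on a class if $\mathcal R_n=o(n^\varepsilon)$ for every $\varepsilon>0$ and every environment in the class.

We next define the information quantities. Let $p_w$ be the density of $\mathcal N(bw,w)$. For $\Delta>0$ and $v\in(0,M]$, put
$$m=bv-\Delta,\qquad a=m/v,\qquad P_{\Delta,v}=\mathcal N(m,v).$$
This is the law of $X-c_*$ when $X$ comes from a Gaussian arm with gap $\Delta$ and variance $v$. Its density is $p(y)=e^{ay-a^2v/2}\varphi_v(y)$. The classical information is
$$I_{\mathcal N}(\Delta,v)=\min_{0<w\le M}\mathrm{KL}\big(P_{\Delta,v},\mathcal N(bw,w)\big).$$
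Differentiation shows that the minimiser is $w_*=\min\{M,w_0\}$, where $w_0>0$ solves $w_0+b^2w_0^2=v+m^2$. Finally, define
$$
f_{\Delta,v}(y)=\begin{cases}\log\dfrac{1+e^{-2by}}{1+e^{-2ay}},&\Delta<\gamma v,\\[2ex] \log\dfrac{p(y)}{p_{w_*}(y)},&\Delta\ge\gamma v,\end{cases}
\qquad I(\Delta,v)=\int f_{\Delta,v}\,dP_{\Delta,v}.\tag{1}
$$

## 3 The Algorithms

The two algorithms serve to show that our lower bounds are tight. Both test candidate values $c$ for each arm and play optimistically, breaking ties by arm number.

Let $f_1,f_2,\dots$ enumerate the functions $f_{\Delta,v}$ with rational $\Delta>0$ and rational $v\in(0,M]$, together with
$$g_k(y)=\log\big(1-2^{-k}+2^{-k}e^{-\gamma y}\big),\qquad k\ge1.$$

**Algorithm 1 (anytime).** Put $\beta_t=t\log^2(t+2)$ and
$$W_{i,s}(c)=\sum_{j=1}^s2^{-j}\exp\Big(\sum_{r=1}^sf_j(X_{i,r}-c)\Big).$$
In round $t$, play an arm maximising $\sup\{c:W_{i,T_{i,t-1}}(c)\le\beta_t\}$, where $\sup\emptyset=-\infty$.

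The second algorithm assumes that all values lie in $[0,1]$. Define
$$\zeta=\frac{\gamma\sigma_{\max}}2,\qquad D=\sigma_{\max}(1+\zeta),\qquad S=\sigma_{\max}(1+\zeta)^{3/2}\,e^{\gamma^2\sigma_{\max}^2/16},$$
$$h(y)=\mathbf 1\{y<0\}-e^{-\gamma y}\,\mathbf 1\{y>0\}.$$

**Algorithm 2 (horizon $n$).**

1. Put $\varepsilon=S\sqrt{K/n}$, $G=\varepsilon\mathbb Z\cap[0,1]$ and $\Lambda=5D/\varepsilon$.
2. Mark $c\in G$ as *rejected* for arm $i$, permanently, once $\sum_{r\le s}h(X_{i,r}-c)\ge\Lambda$ for some $s$.
3. In each round, play an arm whose smallest rejected level is largest, where $\min\emptyset=+\infty$.

## 4 Regret Bounds and Lower Bounds

**Theorem 1 (Upper Bound).** Algorithm 1 has $\mathcal R_n=O(\log n)$ in every environment of $\mathcal E$. In every environment of $\mathcal E_{\mathcal N}$, each suboptimal arm satisfies
$$\limsup_{n\to\infty}\frac{\mathbb E[T_{i,n}]}{\log n}\le\frac1{I(\Delta_i,\sigma_i^2)}.$$

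**Theorem 2 (Lower Bound).** Fix $\nu\in\mathcal E_{\mathcal N}$ and a suboptimal arm $i$, and write $I_i=I(\Delta_i,\sigma_i^2)$. Every policy consistent on $\mathcal E_{\rm iid}$ satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E_\nu[T_{i,n}]}{\log n}\ge\frac1{I_i}.$$
More precisely, suppose an arbitrary policy has $\mathbb E_\nu[T_{i,n}]\le C\log n$ for infinitely many $n$, where $0<C<1/I_i$. Then for every $\varepsilon>0$ there is an environment in $\mathcal E_{\rm iid}$ on which $\mathcal R_n\ge n^{1-CI_i-\varepsilon}$ for all large such $n$.

Thus the optimal regret at a Gaussian instance is $(1+o(1))\sum_{i:\Delta_i>0}(\Delta_i/I_i)\log n$. The next result compares this with the classical constant.

**Proposition 3.** We have $0<I(\Delta,v)\le I_{\mathcal N}(\Delta,v)$, with equality if and only if $\Delta\ge\gamma v$. If $z:=\gamma\sqrt v/2-\Delta/\sqrt v>0$, then
$$I(\Delta,v)\le C_0\,\frac{\Delta^2}{v}\,\frac{e^{-z^2/2}}{z^3},\qquad C_0=\frac{\pi^3}{8\sqrt{2\pi}}<1.55.\tag{2}$$
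The ratio of the two sides tends to $1$ as $v\to\infty$ with $\Delta,\gamma$ fixed and $M\ge v$.

**Remark.** Take $\gamma=10$, $\sigma_i=1$ and $\Delta_i=0.1$. The classical bound asks for about $10^4\log n$ pulls, while Theorem 2 asks for more than $10^9\log n$. A policy that attains the classical bound here has regret at least $n^{0.9999}$, for large $n$, on some fixed environment in $\mathcal E_{\rm iid}$.

**Remark.** The baseline $I_{\mathcal N}$ is the quantity $\eta(i,\gamma)$ of Ang et al. (2021). Their infimum may be restricted to ties with the optimal arm, because $\mathrm{KL}(P,\cdot)$ increases along segments leaving $P$ in the natural parameters. We do not use their coefficient $R_i$. It diverges as its free parameter $\xi$ tends to $0$, so by Theorem 1 it cannot be a lower bound for every $\xi$.

**Theorem 4 (Minimax Bounds).** Consider environments with all values in $[0,1]$.

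(a) Algorithm 2 has $\mathcal R_n\le163\,S\sqrt{Kn}$ in every such environment of $\mathcal E$.

(b) If $n\ge KS^2\max\{1,\gamma^2\}$, every policy has $\mathcal R_n\ge S\sqrt{Kn}/160$ in some such environment of $\mathcal E_{\rm iid}$.

(c) For every $\omega\in(0,M)$ and all $n\ge n_0(\omega,\gamma,M,K)$, the conclusion of (b) holds with all variances in $[M-\omega,M]$.

The lower bounds in (b) and (c) also hold with a deterministic table of variances in place of i.i.d. variances.

**Remark.** On $\mathcal E_{\mathcal N}$ the minimax regret is only $O(D\sqrt{Kn})$. Indeed, two pulls $X,X'$ of arm $i$ give the statistic $(X+X')/2-b(X-X')^2/2$, with mean $c_i$ and second moment at most $3D^2$. One can then apply Robust MOSS, whose regret is $O(u\sqrt{Kn})$ when second moments are at most $u^2$ (Wei and Srivastava, 2021). So arbitrarily small fluctuations multiply the long-horizon minimax regret by at least a universal constant times $e^{\gamma^2\sigma_{\max}^2/16}$.

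Gaussianity still helps. The generic statistic $e^{-\gamma X}$ has relative standard deviation $(e^{\gamma^2\sigma^2}-1)^{1/2}$, whose exponent is eight times that of $S$.

**Proposition 5.** For every non-degenerate variance law on $(0,M]$, ERTS has linear regret on a two-armed environment in which one arm has that variance law and the other is Gaussian.

## 5 Proof Outlines for Theorems 1, 2 and 4

Theorems 1 and 2: Under $\mathcal N(uw,w)$, the sign of $Y$ given $|Y|=r$ is positive with probability $1/(1+e^{-2ur})$. For a reward centred at its true value we have $u=b$, whatever the variance. Thus the sign gives a valid test, and its log-likelihood ratio is the first line of (1).

To show that no test is better, we keep the law of $|Y|$ under $P_{\Delta,v}$ and redraw the sign with $u=b$. The resulting density contains the factor $\cosh(ay)/\cosh(by)$. When $|a|<b$, which means $\Delta<\gamma v$, this factor is the Laplace transform of a Brownian exit time at $y^2/2$. The density is therefore a mixture of the $p_w$ with $w\le v$. When $\Delta\ge\gamma v$, a direct calculation shows that mixing does not help.

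Theorem 4: The statistic $h$ has mean zero at the true value. Bounds on the Mills ratio control its drift elsewhere, uniformly in the variance, and this gives (a). Part (b) uses the mixture above. For (c), the ratios $p_w/p_M$ with $w$ in any band span a dense set of even functions. Reweighting the variances can therefore hide almost all the information in $|Y|$.

## 6 Conclusion

The polynomial dependence on $\gamma\sigma$ in Gaussian entropic risk bandits relies on the variances being constant. We determined the cost of dropping this assumption, exactly at Gaussian instances and up to universal constants in the worst case. Two questions remain. Our proof of Theorem 4(c) gives no explicit $n_0$, and it would be useful to know the horizon at which a band of width $\omega$ begins to matter. It would also be interesting to attain (1) by Thompson sampling.

## Appendix A.

Let $\mathcal M$ be the set of laws with density $\int p_w\,\Pi(dw)$, where $\Pi$ is a probability measure on $(0,M]$. Write $Q+c$ for the translate of $Q$ by $c$. The arms of value $c$ in $\mathcal E_{\rm iid}$ have exactly the laws $Q+c$ with $Q\in\mathcal M$.

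We use Ville's inequality, Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and three further standard facts:

- $\mathrm{KL}(P,Q)\ge\int f\,dP-\log\int e^f\,dQ$ for $P$-integrable $f$.
- $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$.
- If two i.i.d. environments differ only in arm $i$, with laws $P$ and $Q$, then the KL divergence between their $n$-round histories is $\mathbb E[T_{i,n}]\,\mathrm{KL}(P,Q)$. The expectation is taken in the first environment.

The last two are Theorem 14.2 and Lemma 15.1 of Lattimore and Szepesvári (2020).

### Proof of Theorem 1

We use Lemma 6, proved below. Every $f_j$ satisfies $\int e^{f_j}p_w\le1$ for all $w\le M$. For $f_{\Delta,v}$ this is Lemma 6(b), and for $g_k$ it follows from $\int e^{-\gamma y}p_w(y)\,dy=1$.

Hence $W_{*,T_{*,t}}(c_*)$ is dominated by a nonnegative supermartingale starting at $1$, obtained by summing over all $j\ge1$. In particular,
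$$\mathbb P\big(W_{*,T_{*,t-1}}(c_*)>\beta_t\big)\le1/\beta_t.$$
Outside this event, the arm played in round $t$ has index at least $c_*$. Since $\sum_t1/\beta_t<\infty$ and $W_{i,s}$ is continuous,
$$\mathbb E[T_{i,n}]\le O(1)+\sum_{s=0}^{n-1}\mathbb P\Big(T_{i,n}\ge s,\ \inf_{c\ge c_*}W_{i,s}(c)\le\beta_n\Big).\tag{3}$$

*General environments.* On a pull of a suboptimal arm $i$, the variable $U=e^{-\gamma(X_t-c_*)}$ has conditional mean $e^{\gamma\Delta_i}$ and conditional second moment at most $B:=e^{2\gamma\Delta_i+\gamma^2M}$. Put $\lambda=2^{-k}$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, the conditional mean of $e^{-g_k(X_t-c_*)}=1/(1+\lambda(U-1))$ is at most
$$\rho:=1-\lambda(e^{\gamma\Delta_i}-1)+2\lambda^2B.$$
Fix $k$ so large that $\rho<1$, and let $j$ satisfy $f_j=g_k$. The map $c\mapsto g_k(x-c)$ is increasing. So for $s\ge j$, the event in (3) implies $\sum_{r\le s}g_k(X_{i,r}-c_*)\le\log(2^j\beta_n)$. By iterated conditioning and Markov's inequality, its probability is at most $\min\{1,2^j\beta_n\rho^s\}$. Summing over $s$ gives $O(\log n)$.

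*Gaussian environments.* Let $X$ have the law of arm $i$, and fix $0<\theta<I(\Delta_i,\sigma_i^2)$. For each $c\ge c_*$, Lemma 6(c) gives
$$\mathbb Ef_{c-c_i,\sigma_i^2}(X-c)=I(c-c_i,\sigma_i^2)>\theta.$$
By Lemma 6(c) and dominated convergence, there are an index $j$ and a bounded neighbourhood $O$ of $c$ with $\mathbb E\inf_{c'\in O}f_j(X-c')>\theta$. The same inequality holds with $f_j=g_1$ and $O=[\bar c,\infty)$ for large $\bar c$, because $g_1$ is decreasing and $g_1(y)\ge-\gamma y-\log2$.

By compactness, finitely many of these sets $O_l$ cover $[c_*,\infty)$. Let $j_l$ be their indices, $J=\max_lj_l$, and $\psi_l(x)=\inf_{c\in O_l}f_{j_l}(x-c)$. Each $\psi_l(X)$ has mean greater than $\theta$ and finite moments of all orders. For $s\ge J$,
$$\inf_{c\ge c_*}\log W_{i,s}(c)\ge\min_l\sum_{r\le s}\psi_l(X_{i,r})-J\log2.$$
If also $s\theta\ge\log(2^J\beta_n)$, the event in (3) forces one of these sums to be at most $s\theta$. By the fourth moment bound, this has probability $O(s^{-2})$. Therefore $\mathbb E[T_{i,n}]\le\theta^{-1}\log\beta_n+O(1)$. Divide by $\log n$, let $n\to\infty$, and let $\theta\uparrow I(\Delta_i,\sigma_i^2)$. ∎

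**Lemma 6 (The closest mixture).** Let $\Delta>0$ and $v\in(0,M]$. Write $P=P_{\Delta,v}$ and $f=f_{\Delta,v}$.

(a) The function $q=e^{-f}p$ is the density of a law $Q_{\Delta,v}\in\mathcal M$. Consequently $\mathrm{KL}(P,Q_{\Delta,v})=I(\Delta,v)$.

(b) For all $w\in(0,M]$, we have $\int e^fp_w\le1$. Consequently $I(\Delta,v)=\min_{Q\in\mathcal M}\mathrm{KL}(P,Q)$.

(c) The function $f_{\Delta,v}(y)$ is jointly continuous and is $O(1+y^2)$ locally uniformly in $(\Delta,v)$. The function $I$ is continuous, and it is nondecreasing in $\Delta$.

**Proof.** *Parts (a) and (b) for $\Delta<\gamma v$.* Here $|a|<b$ and
$$q(y)=e^{by-a^2v/2}\,\varphi_v(y)\,\frac{\cosh(ay)}{\cosh(by)}.\tag{4}$$
Thus $q(y)+q(-y)=p(y)+p(-y)$, so $q$ is a probability density.

Let $(B_u)$ be a standard Brownian motion started at $a$, and let $\tau$ be its exit time from $(-b,b)$. The martingale $\cosh(yB_u)e^{-y^2u/2}$ is bounded up to time $\tau$. Optional stopping gives
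$$\mathbb Ee^{-\tau y^2/2}=\frac{\cosh(ay)}{\cosh(by)}.$$
Put $V=(v^{-1}+\tau)^{-1}\in(0,v]$. Then $\varphi_v(y)e^{-\tau y^2/2}=\sqrt{V/v}\,\varphi_V(y)$, and (4) becomes
$$q(y)=\mathbb E\Big[\sqrt{V/v}\;e^{(b^2V-a^2v)/2}\,p_V(y)\Big].$$
Integrating over $y$ shows that the nonnegative weight has expectation $1$. This proves (a).

Next let $Y\sim\mathcal N(uw,w)$, with $w>0$ arbitrary. For $r>0$,
$$\mathbb E\big[e^{f(Y)}\,\big|\,|Y|=r\big]=\frac{e^{f(r)}}{1+e^{-2ur}}+\frac{e^{f(-r)}}{1+e^{2ur}}.$$
This equals $1$ at $u=b$. It is nonincreasing in $u$, because $f(r)\le0\le f(-r)$. Taking $u=b+\delta/w$ and mixing over $w$ gives
$$\int e^f\,d(Q+\delta)\le1\qquad\text{for all }Q\in\mathcal M,\ \delta\ge0.\tag{5}$$
The case $\delta=0$ is (b).

*Parts (a) and (b) for $\Delta\ge\gamma v$.* Here $q=p_{w_*}$, so (a) is immediate. Since $m^2\ge b^2v^2$, we have $w_*\ge v$, and so $d:=1/v-1/w_*\ge0$. For $x>0$, a Gaussian integral gives
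$$F(x):=\int e^fp_{1/x}=C\sqrt{\frac x{x+d}}\exp\Big(\frac{a^2}{2(x+d)}-\frac{b^2}{2x}\Big),$$
where $C$ does not depend on $x$. Hence
$$2(x+d)^2(\log F)'(x)=d\Big(1+\frac dx\Big)+b^2\Big(1+\frac dx\Big)^2-a^2,$$
which is nonincreasing in $x$. At $x_*=1/w_*$ we have $F(x_*)=1$ and
$$2(\log F)'(x_*)=w_*+b^2w_*^2-v-m^2.$$
If $w_*=w_0$, this vanishes, so $x_*$ maximises $F$. Otherwise $x_*=1/M$ and the derivative is negative there, so $F$ decreases on $[1/M,\infty)$. In both cases (b) follows.

*Part (c).* At $\Delta=\gamma v$ we have $a=-b$ and $w_*=v$, and both expressions in (1) equal $-2by$. Continuity and the growth bound now follow from the formulas. Continuity of $I$ follows by dominated convergence.

Let $\delta>0$. If $\Delta<\gamma v$, then (a), translation invariance and (5) give
$$I(\Delta+\delta,v)=\mathrm{KL}(P,Q_{\Delta+\delta,v}+\delta)\ge\int f\,dP=I(\Delta,v).$$
If $\Delta\ge\gamma v$, the minimisers defining $I_{\mathcal N}(\Delta,v)$ and $I_{\mathcal N}(\Delta+\delta,v)$ both lie in $[v,M]$. For each $w$ in this interval, the distance between the means is $b(w-v)+\Delta$. The Gaussian divergence therefore increases with $\Delta$, and so does its minimum. ∎

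### Proof of Theorem 2

It suffices to prove the second statement. By continuity of $I$, choose $\Delta'>\Delta_i$ so that $I'=I(\Delta',\sigma_i^2)$ satisfies $CI'<\min\{1,CI_i+\varepsilon\}$. Obtain $\nu'\in\mathcal E_{\rm iid}$ from $\nu$ by giving arm $i$ the law
$$Q_{\Delta',\sigma_i^2}+(c_i+\Delta').$$
By Lemma 6(a), the divergence from the old law to the new law is $I'$. In $\nu'$, every other arm has gap at least $\Delta'-\Delta_i$. For the horizons in question,
$$\mathbb P_\nu(T_{i,n}>n/2)+\mathbb P_{\nu'}(T_{i,n}\le n/2)\ge\tfrac12n^{-CI'}.$$
The first term is at most $2C\log n/n=o(n^{-CI'})$. For large such $n$, the regret in $\nu'$ is therefore at least $\frac18(\Delta'-\Delta_i)n^{1-CI'}$. This eventually exceeds $n^{1-CI_i-\varepsilon}$. ∎

### Proof of Proposition 3

The laws $P_{\Delta,v}$ and $Q_{\Delta,v}$ have different entropic risks, so $I>0$. For $\Delta\ge\gamma v$, we have $I=I_{\mathcal N}$ by definition.

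Let $\Delta<\gamma v$. The function $q/p_{w_*}$ is even, and $|Y|$ has the same law under $p$ and $q$. Hence
$$I_{\mathcal N}-I=\int p\log\frac q{p_{w_*}}=\int q\log\frac q{p_{w_*}}.$$
This is positive because (4) is not a Gaussian density. Indeed, $\log(\cosh(ay)/\cosh(by))\sim-(b-|a|)|y|$ as $|y|\to\infty$.

Now let $z=a\sqrt v>0$ and $Y\sim\mathcal N(av,v)$. We have
$$f(y)=(a-b)y+\log\cosh(by)-\log\cosh(ay),\qquad \mathbb E\big[Y\,\big|\,|Y|\big]=Y\tanh(aY).$$
Taylor's formula for $u\mapsto\log\cosh(uY)$ gives
$$I(\Delta,v)=\int_a^b(b-u)\,\mathbb E\big[Y^2\operatorname{sech}^2(uY)\big]\,du.$$
For $u\ge a$, use $\varphi_v\le(2\pi v)^{-1/2}$ and $\int_{\mathbb R}y^2\operatorname{sech}y\,dy=\pi^3/4$ to obtain
$$\mathbb E\big[Y^2\operatorname{sech}^2(uY)\big]=e^{-z^2/2}\int\frac{y^2\cosh(ay)}{\cosh^2(uy)}\varphi_v(y)\,dy\le2C_0\,v\,\frac{e^{-z^2/2}}{z^3}.\tag{6}$$
Since $\int_a^b(b-u)\,du=\Delta^2/(2v^2)$, this proves (2).

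As $v\to\infty$, we have $a\to b$ and $\sqrt{2\pi v}\,\varphi_v\to1$ pointwise. By dominated convergence, (6) is asymptotically an equality at $u=b$. Its left side decreases in $u$, so the same holds uniformly on $[a,b]$. ∎

### Proof of Theorem 4(a)

If $\varepsilon>1$, then $\mathcal R_n\le n\le S\sqrt{Kn}$. Assume $\varepsilon\le1$. We use Lemma 7, proved below.

Let $U_*$ be the smallest level rejected for arm $*$ by the end of play, and put $L=(c_*-U_*)^+$. Fix $c\in G$ with $c<c_*$, and put $\lambda=(c_*-c)/(5D)$. By Lemma 7(b), the process $\exp\big(\lambda\sum_{r\le T_{*,t}}h(X_{*,r}-c)\big)$ is a supermartingale. So $c$ is rejected for arm $*$ with probability at most $e^{-\lambda\Lambda}=e^{-(c_*-c)/\varepsilon}$. It follows that
$$\mathbb EL\le\sum_{c\in G,\ c<c_*}(c_*-c)\,e^{-(c_*-c)/\varepsilon}\le2\varepsilon.$$
Here we bounded a unit-spaced sum of the unimodal function $xe^{-x}$ by its integral plus its maximum.

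Consider an arm with $\Delta_i>4\varepsilon$. Choose $u_i\in G$ with $c_i+\Delta_i/2\le u_i\le c_*-\Delta_i/4$. Let $N_i$ count the pulls of arm $i$, within the $n$ rounds, that begin while $u_i$ is not yet rejected for it. The sum of $h(X_{i,r}-u_i)$ over these pulls is at most $\Lambda+1\le6D/\varepsilon$. Taking expectations and using Lemma 7(a),
$$\frac{\Delta_i\bar\Phi(\zeta)}{10D}\,\mathbb EN_i\le\frac{6D}\varepsilon.$$
Any further pull of arm $i$ implies $U_*\le u_i$, and hence $\Delta_i\le4L$.

Adding the contributions of the small gaps, the further pulls and the counts $N_i$ gives
$$\mathcal R_n\le4n\varepsilon+4n\,\mathbb EL+\frac{60KD^2}{\varepsilon\bar\Phi(\zeta)}\le12n\varepsilon+\frac{151KS^2}\varepsilon=163\,S\sqrt{Kn},$$
where the second inequality uses Lemma 7(c). ∎

**Lemma 7.** Let $Y\sim\mathcal N(bv-x,v)$, with $0<v\le M$ and $|x|\le1$.

(a) If $x\ge0$, then $\mathbb Eh(Y)\ge x\bar\Phi(\zeta)/(5D)$.

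(b) If $x\le0$ and $\lambda=|x|/(5D)$, then $\mathbb Ee^{\lambda h(Y)}\le1$.

(c) We have $D^2/\bar\Phi(\zeta)\le\sqrt{2\pi}\,S^2$.

**Proof.** The Mills ratio $\Psi(u)=\bar\Phi(u)/\varphi(u)=\int_0^\infty e^{-ut-t^2/2}\,dt$ is decreasing and log-convex on $\mathbb R$. So $\ell(u):=-(\log\Psi)'(u)=1/\Psi(u)-u$ is positive and decreasing.

Sampford (1953) proved that $\Psi(u)<4/(3u+\sqrt{u^2+8})$ for $u\ge0$. This gives
$$\ell(u)\ge\frac{2}{u+\sqrt{u^2+8}}\ge\frac1{2(1+u)}\qquad(u\ge0).$$
Also $\ell(\zeta)\le\ell(0)<1$, so $\bar\Phi(\zeta)\ge\varphi(\zeta)/(1+\zeta)$. This is (c).

Put $s=\sqrt v$ and $z=bs-x/s$. Direct integration gives
$$\alpha:=\mathbb P(Y<0)=\varphi(z)\Psi(bs-x/s),\qquad\beta:=\mathbb E[e^{-\gamma Y};Y>0]=\varphi(z)\Psi(bs+x/s).$$
We have $\mathbb Eh(Y)=\alpha-\beta$ and $\mathbb Eh(Y)^2\le\alpha+\beta$. The quantity $\log(\alpha/\beta)=\int_{bs-x/s}^{bs+x/s}\ell(u)\,du$ has the sign of $x$. Its modulus is at least $(|x|/s)\,\ell(bs)\ge|x|/(2D)$. Since $D\ge1$,
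$$\frac{|\alpha-\beta|}{\alpha+\beta}\ge\tanh\frac{|x|}{4D}\ge\frac{|x|}{5D}.$$
For $x\ge0$, we have $\alpha=\bar\Phi(z)\ge\bar\Phi(\zeta)$, which gives (a). For $x\le0$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\lambda h(Y)}\le1-\lambda|\alpha-\beta|+\lambda^2(\alpha+\beta)\le1.\qquad∎$$

### Proof of Theorem 4(b) and (c)

Put $\delta=S\sqrt{K/n}/40$. In both parts we may assume $\delta\le\min\{1,1/\gamma\}$. It suffices to find $P,Q\in\mathcal M$, using only the permitted variances, such that
$$\mathrm{KL}(P,Q+\delta)\le\frac{200\,\delta^2}{S^2}=\frac K{8n}.\tag{7}$$
Indeed, when all arms have law $P$, some arm $i$ has $\mathbb E[T_{i,n}]\le n/K$. Give that arm the law $Q+\delta$. The two histories have divergence at most $1/8$, and hence total variation distance at most $1/4$. In the new environment, $\mathbb E[T_{i,n}]\le n/K+n/4\le3n/4$. Therefore $\mathcal R_n\ge n\delta/4=S\sqrt{Kn}/160$.

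The variances for all arms and rounds can be drawn before play starts, and the gaps do not depend on them. So some deterministic table has at least the average regret. It remains to prove (7).

*Part (b).* Take $P=\mathcal N(bM,M)$, and recall that $S^2=M(1+\zeta)^3e^{\zeta^2/2}$.

If $\zeta\le1$, take $Q=P$. The divergence is $\delta^2/(2M)$, and $S^2\le14M$, so (7) holds.

If $\zeta>1$, take $Q=Q_{\delta,M}$, so that the divergence is $I(\delta,M)$. Since $\delta\le1/\gamma$, the quantity $z=\zeta-\delta/\sigma_{\max}$ is at least $\zeta-1/(2\zeta)$. Hence $z\ge(1+\zeta)/4$ and $z^2\ge\zeta^2-1$. Then (2) gives $I(\delta,M)\le64\sqrt e\,C_0\,\delta^2/S^2\le200\,\delta^2/S^2$.

*Part (c).* Use the norm $\|u\|^2=\int u^2/p_M$, and let $Y$ have density $p_M$. The function $p_M'/p_M=b-y/M$ has mean zero. Its projection onto the even functions in $L^2(p_M)$ is $k(y)=b-y\tanh(by)/M$, which also has mean zero. Moreover,
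$$\|p_M'-kp_M\|^2=\frac{\mathbb E\operatorname{Var}(Y\mid|Y|)}{M^2}=\frac{\mathbb E[Y^2\operatorname{sech}^2(bY)]}{M^2}\le\frac1M\min\Big\{1,\frac{2C_0e^{-\zeta^2/2}}{\zeta^3}\Big\}\le\frac{25}{S^2}.$$
Here we used the computation (6) with $a=u=b$ and $v=M$, and then treated $\zeta\le1$ and $\zeta>1$ separately.

For $w\in[M-\omega,M]$, the ratio $p_w/p_M$ is a positive multiple of $e^{-ty^2/2}$, where $t=1/w-1/M\ge0$. These ratios span a dense subspace of the even functions in $L^2(p_M)$. To see this, suppose an even $g$ is orthogonal to all of them. The Laplace transform $t\mapsto\mathbb E[g(Y)e^{-tY^2/2}]$ vanishes on an interval, and hence for all $t>0$ by analyticity. Since $g(Y)$ is a function of $Y^2$, uniqueness of Laplace transforms gives $g=0$.

We can therefore choose $w_1,\dots,w_J$ in the band and $u=\sum_j\alpha_jp_{w_j}$ with $\|p_M'-u\|^2<26/S^2$. We may assume $\sum_j\alpha_j=0$. Indeed, subtracting $(\sum_j\alpha_j)p_M$ centres $u/p_M$, and this does not increase its distance from the centred function $p_M'/p_M$.

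Choose $\eta\in(0,1/2)$ so small that the density
$$\bar p=(1-\eta)p_M+\frac\eta J\sum_jp_{w_j}$$
satisfies $\|\bar p'-u\|^2<27/S^2$. None of these choices depends on $n$.

Let $P$ have density $\bar p$ and let $Q$ have density $\bar p+\delta u$. Once $\delta\max_j|\alpha_j|\le\eta/J$, both are probability mixtures over the band, and $\bar p+\delta u\ge p_M/2$. The bound $\mathrm{KL}\le\chi^2$ and a translation give
$$\mathrm{KL}(P,Q+\delta)\le\int\frac{\big(\bar p(y+\delta)-\bar p(y)-\delta u(y)\big)^2}{\bar p(y)+\delta u(y)}\,dy\le2\delta^2\Big\|\frac{\bar p(\cdot+\delta)-\bar p}\delta-u\Big\|^2.$$
As $\delta\to0$, the difference quotient converges in norm to $\bar p'$. This follows by dominated convergence, since for some constant $C$,
$$\sup_{|t|\le1}\frac{\bar p'(y+t)^2}{p_M(y)}\le Ce^{C|y|-y^2/(2M)}.$$
So the divergence is at most $56\,\delta^2/S^2$ for all large $n$, which proves (7). ∎

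### Proof of Proposition 5

After $s$ pulls of an arm with sample mean $\hat\mu$, ERTS draws $\theta\sim\mathcal N(\hat\mu,1/s)$. It independently draws $\kappa$ from the Gamma law with shape $(s+1)/2$ and rate $\frac12+\frac12\sum_r(X_r-\hat\mu)^2$. It plays the arm with the largest score $\theta-b/\kappa$. If an arm is pulled infinitely often, the strong law shows that the conditional law of its score converges almost surely to the point mass at $\mathbb EX-b\operatorname{Var}X$.

Give arm 1 the prescribed variance law, that of $V$, and the value $c_1=0$. Its limiting score is
$$b\,\mathbb EV-b\big(\mathbb EV+b^2\operatorname{Var}V\big)=-b^3\operatorname{Var}V.$$
Let arm 2 be Gaussian with value $c_2=-\frac12b^3\operatorname{Var}V$. It is suboptimal, but its limiting score $c_2$ is the larger one.

If one arm were pulled only finitely often, its score law would eventually be fixed, with full support. The other arm's score law would converge. The conditional probability of pulling the first arm would then stay bounded away from zero, which the conditional Borel–Cantelli lemma rules out almost surely.

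So both arms are pulled infinitely often, and the conditional probability of pulling arm 2 tends to $1$ almost surely. Bounded convergence gives $\mathcal R_n/n\to\Delta_2>0$. ∎
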